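\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}: }{\hfill$\Box$\par\bigskip}
\numberwithin{equation}{section}

\begin{document}

\title{Diminishing returns of discrete state constraints in optimal control systems: the scalar one-sided case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We consider an optimal control problem for a scalar ordinary differential equation in which a lower bound on the state is imposed at $n$ times only. Let $V_n$ be the supremum of the optimal value over the choice of these times. We prove that $V_n$ is concave in $n$ whenever the cost is bounded below. No convexity, continuity or controllability is assumed. Conversely, every bounded nondecreasing concave sequence occurs, whereas every bounded nondecreasing sequence occurs for a two-dimensional state. We also prove concavity for a scalar diffusion with Lipschitz coefficients that is controlled through its noise at quadratic cost. In particular, the least probability that the uncontrolled diffusion is above a given barrier at $n$ observation times is log-convex in $n$. Finally, linear quadratic problems illustrate the results and their limits.

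\medskip
\textbf{MSC2020}: 49J15, 90C34, 93E20, 60J60, 15B48.

\section{Introduction}

State constraints have been a central subject of optimal control since the work of Dubovitskii and Milyutin \cite{DM65}; see Vinter \cite{V00} for the general theory. In practice, such a constraint is often enforced at finitely many times only. Yang \cite{Y17} studied this approximation for a scalar state confined to a half-line, with the controls left undiscretized. That paper treats the near-optimality of fine grids, and follows the optimal trajectory as constraint times are added one by one.

We work in the same setting and allow the data to depend on time. The scalar state and the cost functional are
\begin{align}
X(s)&=x_0+\int_0^s b(t,X(t),u(t))\,dt,\label{state}\\
J&=\int_0^T f(t,X(t),u(t))\,dt+\Psi(X(T)).\label{cost}
\end{align}
For a finite set $K$ of times, let $V(K)$ be the infimum of $J$ under the discrete state constraints
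\begin{equation}\label{cons}
X(t)\geq\psi(t),\qquad t\in K.
\end{equation}
Each $V(K)$ is a lower bound for the value of the continuously constrained problem, and the best bound that $n$ times can give is
\[
V_n=\sup_{|K|\leq n}V(K).
\]
In semi-infinite programming, rates of convergence for fine grids were obtained by Still \cite{S01}, and Turan, J\"aschke and Kannan \cite{TJK23} proposed this max-min problem as a method of discretization. Our question concerns the shape of the whole sequence $(V_n)$. When all times are chosen afresh for each $n$, can the $(n+1)$-st constraint time be worth more than the $n$-th?

We show that it cannot. If $J$ is bounded below, then
\begin{equation}\label{concave}
V_{n-1}+V_{n+1}\leq 2V_n,\qquad n\geq1
\end{equation}
(Theorem \ref{th-det}). Among bounded nondecreasing sequences, (\ref{concave}) characterizes those that occur, while for a two-dimensional state there is no restriction at all (Theorem \ref{th-conv}). We then prove (\ref{concave}) for a scalar diffusion with Lipschitz coefficients, controlled through its noise at quadratic cost, with the constraints holding almost surely (Theorem \ref{th-sto}). As a special case, for the uncontrolled diffusion and an arbitrary barrier $\psi$, the numbers
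\begin{equation}\label{prob}
P_n=\inf_{|K|\leq n}\mathbb{P}\big(X(t)\geq\psi(t)\text{ for all }t\in K\big)
\end{equation}
satisfy $P_n^2\leq P_{n-1}P_{n+1}$. To our knowledge, this is new even for Brownian motion.

Inequalities of the form (\ref{concave}) go back to Dowker's theorem \cite{D44} on the largest $n$-gons inscribed in a convex curve. His argument applies when the value of a set is a sum of terms attached to consecutive points and these terms satisfy the quadrangle, or Monge, inequality; see Aggarwal, Schieber and Tokuyama \cite{AST94} and Basit and L\'angi \cite[Lemma 8]{BL23}. Concavity is also known for the largest total weight of intervals met by $n$ points; see Brank and Ho\v{c}evar \cite{BH26}. The function $V(K)$ has neither form in general (Remark \ref{rem-not}). The reason is that a trajectory may pass a constraint time far above the barrier, and so couple the past to the future. Taking maxima and minima of trajectories, as in Topkis \cite{T78}, does show that $V(K)$ is submodular, but this is not enough. For example, take three disjoint pairs and a triple that meets each of them. The size of a union of these sets is submodular, and its largest values for one, two and three sets are $3,4,6$.

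Our main idea is a division property. Given two grids, we find a time at which their tails can be exchanged so that each new grid has at least the mean value of the old ones, the time of exchange being given to both. One of the new grids has at most the mean number of points when this mean is an integer, which yields (\ref{concave}). The statement resembles the lumpy ties used in the fair division of a path \cite{BCF22}. For deterministic systems we prove it by following an upper envelope of trajectories. For diffusions we prove a minimum principle for a Schur complement on the faces of a planar network.

The stochastic proof uses several known tools: the logarithmic transformation \cite{F78,F85}, the determinant of Karlin and McGregor \cite{KM59}, and the network representation of totally nonnegative matrices \cite{W52,FZ00}. The device of summing products of forward and backward solutions to obtain a function on faces appears in the theory of dimers \cite{KLRR22}. Our identity (\ref{schur}) is the algebra behind the binary Darboux transformation \cite{MS91}.

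Section 2 formulates the two control problems. Section 3 proves the concavity theorems and the converse. Section 4 gives linear quadratic (LQ) examples. Appendix A proves the matrix inequality on which the stochastic theorem rests.

\section{Optimal control problem}

Fix $T>0$, an initial state $x_0\in\mathbb{R}$, a set $\mathbb{T}\subset[0,T]$ of permitted constraint times, and an arbitrary function $\psi:\mathbb{T}\to\mathbb{R}$. A \emph{grid} is a finite subset of $\mathbb{T}$, possibly empty. A path is \emph{feasible for $K$} if it satisfies (\ref{cons}).

For the deterministic problem, let $U$ be a measurable space, and let
\[
b,f:[0,T]\times\mathbb{R}\times U\to\mathbb{R},\qquad \Psi:\mathbb{R}\to\mathbb{R}.
\]
A pair $(u(\cdot),X(\cdot))$ is \emph{admissible} if $u$ is measurable, the integrands in (\ref{state}) and (\ref{cost}) are integrable, and (\ref{state}) holds on $[0,T]$. We usually omit the control from the notation and speak of a trajectory $X$ with cost $J(X)$.

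\begin{assumption}\label{ass-det}
The cost $J$ is bounded below on the set of admissible pairs.
\end{assumption}

With $\inf\emptyset=+\infty$, we define
\begin{equation}\label{values}
V(K)=\inf\{J(X):X\text{ is feasible for }K\},\qquad
V_n=\sup_{K\subset\mathbb{T},\ |K|\leq n}V(K).
\end{equation}
These numbers lie in $(-\infty,+\infty]$, and neither extremum needs to be attained. We call this problem \textbf{(D)}.

For the stochastic problem, the coefficients do not depend on the control.

\begin{assumption}\label{ass-sto}
The functions $b,\sigma,f:[0,T]\times\mathbb{R}\to\mathbb{R}$ and $\Psi:\mathbb{R}\to\mathbb{R}$ are continuous. The functions $b,\sigma$ are Lipschitz in $x$, uniformly in $t$, and $f,\Psi$ are bounded below.
\end{assumption}

Let $W$ be the coordinate process under the Wiener measure $\mathbb{P}$, and let $X$ be the strong solution of
\begin{equation}\label{sde}
dX(t)=b(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=x_0.
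\end{equation}
We use the weak formulation, in which a control is a probability measure $\mathbb{Q}$ of finite relative entropy $\mathcal{H}(\mathbb{Q}|\mathbb{P})$. By F\"ollmer's theorem \cite{F85}, there is then an adapted process $u$ such that $W^u=W-\int_0^\cdot u\,dt$ is a $\mathbb{Q}$-Brownian motion and $\mathcal{H}(\mathbb{Q}|\mathbb{P})=\frac12E_{\mathbb{Q}}\int_0^Tu^2dt$. Thus $dX=(b+\sigma u)\,dt+\sigma\,dW^u$, and the cost is
\[
J(\mathbb{Q})=E_{\mathbb{Q}}\Big[\frac12\int_0^Tu(t)^2dt+\Xi\Big],\qquad
\Xi=\int_0^Tf(t,X(t))\,dt+\Psi(X(T)).
\]
Now $V(K)$ is the infimum of $J(\mathbb{Q})$ over the controls under which $X$ is almost surely feasible for $K$, and $V_n$ is defined as in (\ref{values}). We call this problem \textbf{(S)}.

\section{The connection between the number of constraint times and the optimal value}

\subsection{Concavity for deterministic systems}

For two grids $A,B$ and $t\in[0,T]$, put
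\begin{equation}\label{RL}
R_t=(B\cap[0,t])\cup(A\cap[t,T]),\qquad
L_t=(A\cap[0,t])\cup(B\cap[t,T]).
\end{equation}
If $t\in A\cup B$, then $t$ belongs to both $R_t$ and $L_t$. Interchanging $A$ and $B$ interchanges $R_t$ and $L_t$.

\begin{definition}\label{def-div}
A function $V$ from grids to $(-\infty,+\infty]$ has the division property if, for any two grids $A,B$ that are not both empty, there exists $e\in A\cup B$ with
\[
\min\{V(R_e),V(L_e)\}\geq\frac{V(A)+V(B)}{2}.
\]
\end{definition}

\begin{lemma}\label{le-count}
The division property implies (\ref{concave}).
\end{lemma}
\begin{proof}
Let $|A|\leq n-1$ and $|B|\leq n+1$. We must show that $V(A)+V(B)\leq2V_n$, which is clear if both grids are empty. Otherwise, take $e$ as in Definition \ref{def-div}. A time other than $e$ belongs to as many of the sets $R_e,L_e$ as of the sets $A,B$. The time $e$ belongs to at least one of $A,B$. Hence
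\[
|R_e|+|L_e|\leq|A|+|B|+1\leq2n+1.
\]
One of $R_e,L_e$ therefore has at most $n$ points, and its value is at least $\frac12(V(A)+V(B))$.
\end{proof}

\begin{lemma}\label{le-det}
Let Assumption \ref{ass-det} hold. Then the function $V$ of problem \textbf{(D)} has the division property.
\end{lemma}
\begin{proof}
Put $C=A\cup B$ and $m=\frac12(V(A)+V(B))$, which may be $+\infty$. By symmetry we may assume $V(A)\leq V(B)$, so that $m\leq V(B)$. Suppose that no $e\in C$ has the required property. For each $e\in C$, choose a trajectory $X_e$ with $J(X_e)<m$ that is feasible for $R_e$ or for $L_e$. In either case,
\begin{equation}\label{above}
X_e(e)\geq\psi(e).
\end{equation}

\textbf{Step 1}: We define an envelope. Call a member of the finite family $\{X_e\}$ \emph{red at $t$} if it is feasible for $R_t$, and \emph{blue at $t$} if it is feasible for $L_t$. It may have both colors or neither. If the closed interval with endpoints $s,t$ contains no point of $C\setminus\{t\}$, then
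\begin{equation}\label{near}
R_t\setminus\{t\}\subset R_s\subset R_t,\qquad
L_t\setminus\{t\}\subset L_s\subset L_t.
\end{equation}
So a trajectory that has a color at $t$ keeps it at all nearby times. Also, if $e$ is a point of $C$ nearest to a given time $s$, then $X_e$ has a color at $s$. We may therefore define, for every $t\in[0,T]$,
\[
h(t)=\max\{X_e(t):e\in C,\ X_e\text{ has a color at }t\}.
\]
By (\ref{above}), $h\geq\psi$ on $C$. Let $\mathcal{R}$ be the set of times $t$ at which this maximum is attained by a trajectory that is red at $t$. Define $\mathcal{B}$ in the same way for blue. Then $\mathcal{R}\cup\mathcal{B}=[0,T]$.

\textbf{Step 2}: Both sets are closed. Let $t_k\in\mathcal{R}$ and $t_k\to t$. After passing to a subsequence, a single trajectory $X$ is red at every $t_k$ and satisfies $X(t_k)=h(t_k)$. Let $Y$ attain the maximum that defines $h(t)$. For large $k$, $Y$ has a color at $t_k$, so $X(t_k)\geq Y(t_k)$. In the limit, $X(t)\geq h(t)$.

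By (\ref{near}), $X$ is feasible for $R_t\setminus\{t\}$. If $t\in C$, we also have $X(t)\geq h(t)\geq\psi(t)$. Thus $X$ is red at $t$ and attains $h(t)$, which means that $t\in\mathcal{R}$. The same argument applies to $\mathcal{B}$.

\textbf{Step 3}: We exchange tails. No $X_e$ is feasible for $B$, because $J(X_e)<V(B)$. Since $L_0$ and $R_T$ both contain $B$, no trajectory is blue at $0$ and none is red at $T$. Hence $0\in\mathcal{R}$ and $T\in\mathcal{B}$. As $[0,T]$ is connected, there exists $t\in\mathcal{R}\cap\mathcal{B}$.

We obtain $X$ red at $t$ and $Y$ blue at $t$ with $X(t)=Y(t)$. Following $X$ up to time $t$ and $Y$ afterwards gives an admissible trajectory that is feasible for $B$. Following $Y$ first and then $X$ gives one that is feasible for $A$. The exchange preserves the sum of the two costs, so
\[
2m=V(A)+V(B)\leq J(X)+J(Y)<2m,
\]
a contradiction.
\end{proof}

Lemmas \ref{le-count} and \ref{le-det} give our first main result.

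\begin{theorem}\label{th-det}
Let Assumption \ref{ass-det} hold. Then the values of problem \textbf{(D)} satisfy $V_{n-1}+V_{n+1}\leq2V_n$ for every $n\geq1$.
\end{theorem}

Since $A\cap B\subset R_e\cap L_e$, concavity also holds when all grids are required to contain a fixed finite set and only the additional times are counted. This covers the convention of \cite{Y17}, where every grid contains $0$ and $T$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass-det} hold and let all $V_n$ be finite.

1) A limit on the number of constraint times can be replaced by a price per time, with no duality gap:
\[
V_n=\min_{\lambda\geq0}\Big\{\lambda n+\sup_K\big(V(K)-\lambda|K|\big)\Big\}.
\]

2) If $V_\infty=\lim V_n$ is finite and $V_\infty-V_n\sim\Lambda n^{-\alpha}$ with $\Lambda,\alpha>0$, then $V_{n+1}-V_n\sim\alpha\Lambda n^{-\alpha-1}$.
\end{corollary}
\begin{proof}
For $\lambda\geq0$, the supremum in 1) equals $\sup_k(V_k-\lambda k)$, which is at least $V_n-\lambda n$. By concavity, equality holds for $\lambda=V_{n+1}-V_n$. For 2), concavity gives
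\[
\frac{V_{n+k}-V_n}{k}\leq V_{n+1}-V_n\leq\frac{V_n-V_{n-k}}{k},\qquad1\leq k\leq n.
\]
Take $k=\lfloor\delta n\rfloor$, multiply by $n^{\alpha+1}$, and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}\label{rem-not}\upshape
The following problem lies outside the two classical cases recalled in the introduction. Let $T=6$, $\mathbb{T}=\{1,3,5\}$, $\psi=1$, $x_0=0$ and $\dot X=u\in[-1,1]$, with $f=\frac12 1_{\{0<x<2\}}$ and $\Psi=1_{\{x>0\}}$. A feasible trajectory that stays below $2$ costs at least $|K|$, with equality for tents of height one. A trajectory that reaches $2$ costs at least $2$, with equality for $X(t)=\min\{t,2\}$, which is feasible for $\mathbb{T}$. Hence $V(K)=\min\{|K|,2\}$.

A sum over consecutive points would satisfy $V(\mathbb{T})+V(\{3\})=V(\{1,3\})+V(\{3,5\})$, which fails here. If $V(K)$ were the weight of the intervals met by $K$, inclusion and exclusion would give the weight $3-6+2=-1$ to the intervals containing $\mathbb{T}$.
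\end{remark}

\subsection{The sequences that occur}

The sequence $(V_n)$ is nondecreasing, and it is bounded when the continuously constrained problem is feasible. We now show that concavity is the only further restriction, and that it depends on the state being scalar.

\begin{theorem}\label{th-conv}
Let $(w_n)_{n\geq0}$ be a bounded nondecreasing real sequence.

1) If it is concave, then $V_n=w_n$ for all $n$ in some problem \textbf{(D)} with $\dot X=u\in[-1,1]$.

2) In any case, $V_n=w_n$ for all $n$ in some deterministic problem with state $(X,Y)\in\mathbb{R}^2$ and constraint $X\geq0$.

In both parts, all data are continuous and $\mathbb{T}=[0,T]$.
\end{theorem}
\begin{proof}
1) Write $w_\infty=\lim w_n$, and for $k\geq1$ put
\[
\Delta_k=w_k-w_{k-1},\qquad r_k=w_\infty-w_{k-1},\qquad
\ell_k=2^{-k}+\sqrt{r_k}-\sqrt{r_{k+1}}.
\]
Then $T=\sum_k\ell_k$ is finite and $\Delta_k/\ell_k\leq2\sqrt{r_k}\to0$. Divide $[0,T)$ into consecutive intervals $I_k$ of lengths $\ell_k$. For $t\in I_k$, let $\psi(t)$ be the distance from $t$ to the endpoints of $I_k$, and let
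\[
f(t,x)=4\Delta_k\ell_k^{-2}\min\{x^+,\psi(t)\}.
\]
Set $\psi(T)=0$, $f(T,\cdot)=0$, $\Psi=w_0$ and $x_0=0$. The function $f$ is continuous, because it vanishes at the endpoints of $I_k$ and is at most $2\Delta_k/\ell_k$ on $I_k$.

Let $|K|\leq n$. The trajectory that follows $\psi$ on the intervals meeting $K$, and vanishes elsewhere, is feasible for $K$. It pays $\Delta_k$ on each such interval $I_k$. Since $\Delta_k$ is nonincreasing, $V(K)\leq w_0+\Delta_1+\cdots+\Delta_n=w_n$. If $K$ consists of the midpoints of $I_1,\dots,I_n$, the bound $|\dot X|\leq1$ forces $X\geq\psi$ on these intervals, so $V(K)\geq w_n$.

2) Take $T=2$ and disjoint open intervals $I_1,I_2,\ldots\subset(1,2)$. Choose $C^1$ functions $\chi_j$ that are positive on $I_j$, vanish elsewhere, and satisfy $|\chi_j'|\leq2^{-j}$. Let $\phi_j$ be the piecewise linear function on $[0,1]$ with nodes $0$ and $1/i$, $i\geq1$, which equals one at $1/j$ and zero at the other nodes. Consider
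\[
\dot Y=2(1-t)^+u,\qquad \dot X=-\sum_{j\geq1}\phi_j(Y)\chi_j'(t),\qquad u\in[0,1],
\]
with $X(0)=Y(0)=0$ and cost $\Psi(Y(2))$. Here $\Psi(y)=\sum_j\phi_j(y)w_{j-1}$ for $0<y\leq1$ and $\Psi(0)=w_\infty$. Extend $\phi_j$ and $\Psi$ continuously by constants outside $[0,1]$.

The control selects an arbitrary $y=Y(1)\in[0,1]$, and then $X(t)=-\sum_j\phi_j(y)\chi_j(t)$. A grid with at most $n$ points misses some $I_j$ with $j\leq n+1$. The choice $y=1/j$ is then feasible and costs $w_{j-1}\leq w_n$. A grid meeting $I_1,\dots,I_n$ forces $y\leq1/(n+1)$, so its value is at least $w_n$.
\end{proof}

\subsection{Concavity for stochastic systems}

For problem \textbf{(S)}, let $\Gamma_K$ be the event that $X$ is feasible for $K$, and put
\[
Z(K)=E_{\mathbb{P}}\big[e^{-\Xi}1_{\Gamma_K}\big].
\]
The logarithmic transformation reads
\begin{equation}\label{log}
V(K)=-\log Z(K).
\end{equation}
Indeed, if $Z(K)=0$, then $\mathbb{P}(\Gamma_K)=0$ and no control is feasible. Otherwise, the bounded density $e^{-\Xi}1_{\Gamma_K}/Z(K)$ defines a feasible control $\mathbb{Q}^*$, and every feasible $\mathbb{Q}$ satisfies $J(\mathbb{Q})=\mathcal{H}(\mathbb{Q}|\mathbb{Q}^*)-\log Z(K)$.

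Write $E_{s,x}$ for the expectation when (\ref{sde}) is started from $x$ at time $s$, and set
\[
Q_{s,t}(x,I)=E_{s,x}\Big[e^{-\int_s^tf(v,X(v))\,dv}\,1_{\{X(t)\in I\}}\Big].
\]
The next lemma is the theorem of Karlin and McGregor \cite{KM59} with a weight. We recall the proof.

\begin{lemma}\label{le-km}
Let Assumption \ref{ass-sto} hold. If $x_1>\cdots>x_k$ and $I_1,\dots,I_k$ are disjoint intervals in decreasing order, then $\det\big(Q_{s,t}(x_i,I_j)\big)\geq0$.
\end{lemma}
\begin{proof}
Start independent copies $X^i$ of the diffusion from $x_i$ at time $s$. The determinant equals
\[
E\Big[e^{-\sum_i\int_s^tf(v,X^i(v))\,dv}\det\big(1_{\{X^i(t)\in I_j\}}\big)\Big].
\]
Let $\tau$ be the first time at which two copies meet. The vector of copies solves a Lipschitz system, so it is strong Markov. On $\{\tau\leq t\}$, the conditional expectation given the past up to $\tau$ is a multiple of $\det(Q_{\tau,t}(X^i(\tau),I_j))$, which has two equal rows. On $\{\tau>t\}$, the copies keep their order, so the determinant of indicators is $0$ or $1$.
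\end{proof}

\begin{theorem}\label{th-sto}
Let Assumption \ref{ass-sto} hold. Then the function $V$ of problem \textbf{(S)} has the division property, and $V_{n-1}+V_{n+1}\leq2V_n$ for every $n\geq1$. In particular, for the diffusion (\ref{sde}), the probabilities (\ref{prob}) satisfy $P_n^2\leq P_{n-1}P_{n+1}$.
\end{theorem}
\begin{proof}
Let $A\cup B=\{t_1<\cdots<t_N\}$. By (\ref{log}), we need $e\in A\cup B$ with
\begin{equation}\label{divZ}
\max\{Z(R_e),Z(L_e)\}\leq\sqrt{Z(A)Z(B)}.
\end{equation}

\textbf{Step 1}: We discretize the state. Let $\nu_i$ be the law of $X(t_i)$ under $\mathbb{P}$. Since $f$ is bounded below, $Q_i=Q_{t_i,t_{i+1}}$ is a bounded operator from $L^1(\nu_{i+1})$ to $L^1(\nu_i)$, and $Q_0=Q_{0,t_1}(x_0,\cdot)$ is a bounded functional on $L^1(\nu_1)$. The function $g=Q_{t_N,T}e^{-\Psi}$ is bounded. By the Markov property, for $K\subset A\cup B$,
\[
Z(K)=Q_0D_1Q_1D_2\cdots Q_{N-1}D_Ng,
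\]
where $D_i$ is multiplication by $1_{[\psi(t_i),\infty)}$ if $t_i\in K$, and the identity otherwise.

For an integer $k\geq1$, cut $\mathbb{R}$ at the points $\psi(t_i)+j2^{-k}$, $|j|\leq k2^k$, and assign each of these points to the interval on its right. This gives $d=2k2^k+2$ intervals $I_{i,1},\dots,I_{i,d}$, which we list in decreasing order. The first $r=d/2$ of them make up $[\psi(t_i),\infty)$. Let $\Pi_i$ be the conditional expectation in $L^1(\nu_i)$ with respect to this partition. It is a contraction, and by martingale convergence it tends strongly to the identity as $k\to\infty$. Therefore
\[
Z^k(K)=Q_0D_1\Pi_1Q_1D_2\Pi_2\cdots Q_{N-1}D_N\Pi_Ng\longrightarrow Z(K).
\]

\textbf{Step 2}: We apply Theorem \ref{th-mat}. The function $Z^k$ has the form (\ref{matrix}), with $M_0(y)=Q_0(I_{1,y})$ and
\[
M_i(x,y)=\frac{1}{\nu_i(I_{i,x})}\int_{I_{i,x}}Q_i(z,I_{i+1,y})\,\nu_i(dz),\qquad1\leq i<N.
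\]
The entry $M_N(x)$ is the $\nu_N$-average of $g$ over $I_{N,x}$. Averages over null intervals are taken to be zero. By multilinearity, each minor of $M_i$, $1\leq i<N$, either has a zero row or is an average of determinants covered by Lemma \ref{le-km}. So these matrices are totally nonnegative.

Theorem \ref{th-mat} now gives (\ref{divZ}) for $Z^k$, with a point $e$ that depends on $k$. Some $e$ occurs for infinitely many $k$, and passing to the limit proves (\ref{divZ}). Concavity follows from Lemma \ref{le-count}. For $f=\Psi=0$ we have $V_n=-\log P_n$, which gives the last assertion.
\end{proof}

Corollary \ref{cor} uses only concavity, so it also holds for problem \textbf{(S)}.

\begin{remark}\upshape
Concavity does not extend to arbitrary scalar controlled diffusions with expected cost. Take $x_0=0$, $T=8$, $\mathbb{T}=\{1,3,5,7\}$, $\psi(1)=5$, and $\psi=1$ at the other three times. On $[0,1]$, let $\dot X=u\in[0,10]$ with running cost $3u/10$, and write $X(1)=10\theta$. On $[1,2)$, let $dX=X(10-X)(2-t)^{-1}dW$ at no cost. This bounded martingale has finite quadratic variation, so its limit $X(2)$ is $10$ with probability $\theta$ and $0$ otherwise. On $[2,8]$, let $\dot X=u\in[-1,1]$ with running cost $\frac12 1_{\{0<X<10\}}$.

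Put $k=|K\cap\{3,5,7\}|$. The least remaining cost is $0$ from $X(2)=10$ and $k$ from $X(2)=0$, so the total is $3\theta+k(1-\theta)$. Hence $V(K)=k$ if $1\notin K$, and $V(K)=(3+k)/2$ if $1\in K$. It follows that $(V_1,V_2,V_3)=(3/2,2,3)$.
\end{remark}

\section{LQ problem}

In this section, three deterministic LQ problems with $U=\mathbb{R}$ illustrate Theorem \ref{th-det} and its hypotheses.

\medskip
\textbf{Step 1}: We first compute the whole sequence in a scalar case. Let $\mathbb{T}=[0,1]$, $\psi=0$ and
\[
\dot X=u,\qquad X(0)=0,\qquad J=\int_0^1\Big(\frac12u(t)^2+X(t)\Big)dt.
\]
For $K=\{t_1<\cdots<t_n\}\subset(0,1]$, put $t_0=0$, $h_i=t_i-t_{i-1}$ and $h=1-t_n$. Let $\bar X$ vanish at every $t_i$ and satisfy $\ddot{\bar X}=1$ elsewhere, with $\dot{\bar X}(1)=0$ if $h>0$. Integration by parts gives
\[
J(X)-J(\bar X)=\frac12\int_0^1(\dot X-\dot{\bar X})^2dt+\sum_{i=1}^n\beta_iX(t_i),
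\]
where $\beta_i=(h_i+h_{i+1})/2$ for $i<n$ and $\beta_n=h_n/2+h$. Thus $\bar X$ is optimal, and
\[
V(K)=-\frac1{24}\sum_{i=1}^nh_i^3-\frac{h^3}{6}.
\]
The maximum is attained exactly when $h_i=2h$ for all $i$, so
\[
t_i=\frac{2i}{2n+1},\qquad V_n=-\frac{1}{6(2n+1)^2}.
\]
This sequence is concave. The optimal grids of sizes $n$ and $n+1$ are disjoint, so even here concavity cannot be obtained by adding one time to an optimal grid.

\medskip
\textbf{Step 2}: The constraints must all bound the state from the same side. Let $\dot X=u$, $X(0)=0$ and $J=\frac12\int_0^2u^2dt$, and let the available constraints be $X(1)\geq1$ and $X(2)\leq-1$. Imposed separately, they give the values $1/2$ and $1/4$. Together they give $5/2$. Hence $(V_0,V_1,V_2)=(0,1/2,5/2)$.

\medskip
\textbf{Step 3}: In dimension two, convexity of the problem does not restore the result. Let $\ddot X+X=u$, $X(0)=\dot X(0)=0$ and $J=\frac12\int_0^{2\pi}u^2dt$, with $\mathbb{T}=\{\pi,2\pi\}$ and $\psi=1$. Then
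\[
X(\pi)=\int_0^\pi u(t)\sin t\,dt,\qquad
X(\pi)+X(2\pi)=-\int_\pi^{2\pi}u(t)\sin t\,dt.
\]
The least cost for prescribed values $X(\pi)=y$ and $X(2\pi)=z$ is therefore $(y^2+(y+z)^2)/\pi$. This gives $(V_0,V_1,V_2)=(0,1/\pi,5/\pi)$.

\appendix

\section{The division property for totally nonnegative matrices}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. Let $1\leq r<d$ and $N\geq1$. Let $M_0$ be a nonnegative row vector and $M_N$ a nonnegative column vector, both of length $d$, and let $M_1,\dots,M_{N-1}$ be totally nonnegative $d\times d$ matrices. Denote by $\Lambda_\varepsilon$ the diagonal matrix whose first $r$ diagonal entries are $1$ and whose other diagonal entries are $\varepsilon$. For $K\subset\{1,\dots,N\}$, put
\begin{equation}\label{matrix}
Z(K)=M_0D_1^KM_1D_2^K\cdots M_{N-1}D_N^KM_N,
\end{equation}
where $D_i^K=\Lambda_0$ if $i\in K$, and $D_i^K=I$ otherwise. We define $R_e,L_e$ by (\ref{RL}) with $T=N$.

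\begin{theorem}\label{th-mat}
If $A\cup B=\{1,\dots,N\}$, then there exists $e\in\{1,\dots,N\}$ such that
\[
\max\{Z(R_e),Z(L_e)\}\leq\sqrt{Z(A)Z(B)}.
\]
\end{theorem}

We use the following consequence of the theorems of Whitney and Loewner; see \cite{W52} and \cite[Theorems 11 and 12 and the comment after Theorem 11]{FZ00}. Every totally nonnegative square matrix is a limit of finite products of positive diagonal matrices and matrices $I+sE_{x,x\pm1}$ with $s>0$. Here $E_{x,y}$ is a matrix unit.

We also need an identity for the Schur complement $S(G)=\det G/G_{11}$ of a $2\times2$ matrix.

\begin{lemma}\label{le-schur}
Let $p,q\in\mathbb{R}^2$ and $G'=G\pm pq^{\top}$, and suppose that $G$ and $G'$ have positive diagonal entries. Put
\begin{equation}\label{xieta}
\xi=G_{11}p_2-G_{21}p_1,\qquad \eta=G_{11}q_2-G_{12}q_1.
\end{equation}
Then
\begin{equation}\label{schur}
S(G')-S(G)=\pm\frac{\xi\eta}{G_{11}G'_{11}}.
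\end{equation}
If, in addition, $\det G<0$, $\det G'<0$ and $G_{12},G_{21}>0$, then $G'_{12},G'_{21}>0$.
\end{lemma}
\begin{proof}
For real $\theta$,
\[
\det(G+\theta pq^\top)=\det G+\theta\big(G_{22}p_1q_1+G_{11}p_2q_2-G_{12}p_2q_1-G_{21}p_1q_2\big).
\]
Together with $G'_{11}=G_{11}\pm p_1q_1$, this gives $G_{11}\det G'-G'_{11}\det G=\pm\xi\eta$, which is (\ref{schur}).

The same formula shows that the determinant is affine on the segment from $G$ to $G'$. Under the additional hypotheses, it is negative on the whole segment. Since the diagonal entries are positive there, neither off-diagonal entry can vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-mat}]
Suppose that the inequality fails for every $e$.

\textbf{Step 1}: We perturb the data. Replace $M_0,M_N$ by positive vectors, and $M_1,\dots,M_{N-1}$ by products of the elementary matrices above. In the definition of $D_i^K$, replace $\Lambda_0$ by $\Lambda_\varepsilon$ with $\varepsilon>0$. Let $Z_A,Z_B>0$ be the resulting values of (\ref{matrix}) for $A$ and $B$, and put
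\[
\rho_e=M_0D_1^BM_1\cdots D_{e-1}^BM_{e-1}\,\Lambda_0\,M_eD_{e+1}^A\cdots D_N^AM_N.
\]
Define $\lambda_e$ in the same way with $A$ and $B$ interchanged. As the perturbation tends to zero, $\rho_e\to Z(R_e)$ and $\lambda_e\to Z(L_e)$. We can therefore fix a perturbation for which
\[
\mu:=\min_e\frac{\max\{\rho_e,\lambda_e\}}{\sqrt{Z_AZ_B}}>1.
\]
By symmetry we may assume $Z_A\geq Z_B$. Since $\rho_1\leq Z_A$ and $\lambda_1\leq Z_B$, we have
\begin{equation}\label{kappa}
1<\mu\leq\kappa:=\sqrt{Z_A/Z_B}.
\end{equation}

\textbf{Step 2}: We draw the product as a planar network, with all edges directed from left to right. Take $d$ horizontal wires, numbered from the top. Join a source to their left ends by edges of weights $M_0(x)$, and join their right ends to a sink by edges of weights $M_N(x)$. Draw the remaining factors in order, in disjoint vertical strips:
\begin{itemize}
\item A diagonal factor of some $M_i$ gives an edge on each wire, weighted by the corresponding diagonal entry.
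\item A factor $I+sE_{x,x\pm1}$ gives a slanted edge of weight $s$ from wire $x$ to wire $x\pm1$.
\item At the position of $D_e^K$, draw a vertical line $\ell_e$, and place a \emph{marked} vertex where it meets each of the wires $r+1,\dots,d$. The $K$-weight of these vertices is $\varepsilon$ if $e\in K$, and $1$ otherwise. The closed half-line of $\ell_e$ that runs downward from wire $r+1$ is called the $e$-th \emph{slit}.
\end{itemize}
All other edges and vertices have weight $1$. The $K$-weight of a path is the product of the weights along it. For $K=A,B$, the paths from the source to the sink have total $K$-weight $Z_K$.

Each vertex other than the source and the sink has exactly one incoming edge or exactly one outgoing edge. Each bounded face of the network lies between an upper and a lower directed path, which share their first vertex and their last vertex.

To each edge $\gamma$ we attach positive vectors $p_\gamma,q_\gamma\in\mathbb{R}^2$. The first entry of $p_\gamma$ is $Z_A^{-1/2}$ times the total $A$-weight of the paths from the source that end with $\gamma$, omitting the weight of the head of $\gamma$. The first entry of $q_\gamma$ is $Z_A^{-1/2}$ times the total $A$-weight of the paths from the head of $\gamma$ to the sink, including the weight of the head. The second entries are defined in the same way with $B$.

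Write $w_\gamma$ for the weight of $\gamma$. At an unmarked vertex other than the source and the sink, put $\bar p=\sum_{\gamma\text{ in}}p_\gamma$ and $\bar q=\sum_{\gamma\text{ out}}w_\gamma q_\gamma$. Then
\begin{equation}\label{local}
p_\gamma=w_\gamma\bar p\quad\text{for outgoing }\gamma,\qquad
q_\gamma=\bar q\quad\text{for incoming }\gamma,
\end{equation}
and consequently
\begin{equation}\label{conserve}
\sum_{\gamma\text{ in}}p_\gamma q_\gamma^\top=\bar p\,\bar q^{\top}=\sum_{\gamma\text{ out}}p_\gamma q_\gamma^\top.
\end{equation}
The relations (\ref{local}) also hold at the source and at the sink, where $\bar p$ and $\bar q$, respectively, equal $Z_A^{-1/2}(1,\kappa)^\top$.

\textbf{Step 3}: We define a matrix on each cell. Remove the network and the slits from the open vertical strip between the source and the sink, and call the remaining components \emph{cells}. For a point $z$ of a cell that is not on a vertical line through a vertex, let
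\[
F(z)=\sum p_\gamma q_\gamma^\top,
\]
where the sum runs over the edges that pass vertically above $z$. By (\ref{conserve}), $F$ does not change when $z$ passes below an unmarked vertex. The slits prevent $z$ from passing below a marked one. Hence $F$ is constant on each cell. It vanishes on the top cell, and it increases by $p_\gamma q_\gamma^\top$ when we cross $\gamma$ downward.

A path from the source to the sink meets each vertical line in the strip once. Therefore $F_{11}$ is the fraction of $Z_A$ contributed by the paths that pass above $z$, and similarly for $F_{22}$ and $Z_B$. Thus
\begin{equation}\label{diag}
F_{11}\leq1,\qquad F_{22}\leq1.
\end{equation}
The sum of $p_\gamma q_\gamma^\top$ over the $r$ edges on wires $1,\dots,r$ that cross $\ell_e$ has off-diagonal entries $\lambda_e/\sqrt{Z_AZ_B}$ and $\rho_e/\sqrt{Z_AZ_B}$. A cell whose closure meets the $e$-th slit contains points below all these edges. Hence
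\begin{equation}\label{slit}
\max\{F_{12},F_{21}\}\geq\mu\quad\text{on every cell whose closure meets a slit.}
\end{equation}

Choose a constant $2\times2$ matrix $H$ whose entries lie in $(1,\mu)$ and satisfy
\[
\max\{H_{11},H_{22}\}<\min\{H_{12},H_{21}\},
\]
and put $G=H-F$ on each cell. By (\ref{diag}), $G$ has positive diagonal entries. For any cell and any edge $\gamma$, the numbers $\xi,\eta$ in (\ref{xieta}), formed from $G,p_\gamma,q_\gamma$, are nonconstant affine functions of $H$. By avoiding finitely many hyperplanes, we choose $H$ so that none of them vanishes.

\textbf{Step 4}: We select an extremal cell. Call a cell \emph{good} if $G_{12}>0$, $G_{21}>0$ and $\det G<0$ on it. The top cell is good, since $G=H$ there. By (\ref{slit}), the closure of a good cell meets no slit. Every cell below the network touches a slit. So a good cell is either the top cell or a bounded face of the network, and it has no marked vertex on its boundary.

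Fix a good cell on which $S(G)$ is smallest, and from now on let $G$ be its matrix. For an edge $\gamma$ on its boundary, form $\xi_\gamma,\eta_\gamma$ by (\ref{xieta}), and let $G'$ be the matrix of the cell across $\gamma$. If $S(G')<S(G)$, then $\det G'<0$, and Lemma \ref{le-schur} shows that this neighboring cell is good. That contradicts minimality, so $S(G')\geq S(G)$.

Now $G'=G-p_\gamma q_\gamma^\top$ across the lower boundary, and $G'=G+p_\gamma q_\gamma^\top$ across the upper boundary. Since $\xi_\gamma\eta_\gamma\neq0$, identity (\ref{schur}) gives
\begin{equation}\label{signs}
\xi_\gamma\eta_\gamma<0\ \text{ on the lower boundary},\qquad
\xi_\gamma\eta_\gamma>0\ \text{ on the upper boundary}.
\end{equation}

\textbf{Step 5}: These signs are impossible. Consider two consecutive edges of one boundary path. If their common vertex has only one incoming edge, then by (\ref{local}) their vectors $p$ are positive multiples of each other, so $\xi$ has the same sign on both. If it has only one outgoing edge, the same is true of $q$ and $\eta$. By (\ref{signs}), the product $\xi\eta$ has the same sign on both edges. It follows that each of $\xi$ and $\eta$ has constant sign along each boundary path.

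Suppose that the cell is a bounded face. The first edges of its two boundary paths leave the same vertex, so by (\ref{local}) the sign of $\xi$ is the same on both paths. The last edges enter the same vertex, so the sign of $\eta$ is also the same on both. This contradicts (\ref{signs}).

Suppose finally that it is the top cell. Then $G=H$, and the lower boundary runs from the source to the sink. On its first edge, $\xi$ is a positive multiple of $\kappa H_{11}-H_{21}$. On its last edge, $\eta$ is a positive multiple of $\kappa H_{11}-H_{12}$. Both numbers are positive by (\ref{kappa}) and the choice of $H$. Hence $\xi\eta>0$ on the lower boundary, which again contradicts (\ref{signs}).
\end{proof}

\end{document}
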